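# Transformation Logics over Infinite Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** The expressivity of Ronca's Transformation Logics is understood for finite operators, where finite simple groups play the role of primes. We determine what happens when operators come from arbitrary groups. Such an operator keeps a group element and compares it with finitely many constants. Programs are nonrecursive and may use the flip-flop. We prove that the word problem of a finitely generated group $\Gamma$ is expressible exactly when, up to a finite kernel and an explicitly restricted finite index, $\Gamma$ embeds in a finite *direct* product of the available groups. This characterises every inclusion between these logics. We also show that their regular languages depend only on the finite subgroups of the available groups. New primes appear, among them the free group of rank two and the Heisenberg group, while decomposition into primes fails.

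## 1 Introduction

The Transformation Logics [Ronca, 2024] describe properties of sequences by nesting operators, each of which updates a stored element at every step. For finite operators, Krohn–Rhodes theory tells us which operators can express which others. A finite group can be assembled from its composition factors, so cyclic operators suffice for all finite solvable groups.

Ronca also gives an operator that is necessarily infinite, called sameNum. It keeps an integer and reports whether that integer is zero. The same construction makes sense for every group, and it raises a question that the finite theory does not answer: *which groups can be expressed by nesting the operators of other groups?*

**Example 1.** A robot on a grid receives the commands "step forward" and "turn left". We must report when it is back at its initial position with its initial heading.

This is the word problem of $\mathbb Z^2\rtimes C_4$. A finite operator tracks the heading and drives two integer operators. Here the group is assembled from its factors, as in the finite case.

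**Example 2.** A robot moves north, south, east or west. We must report when its path is closed and encloses signed area zero.

This is the word problem of the Heisenberg group, which is built from three copies of $\mathbb Z$ by group extensions. Yet no nesting of finite operators and operators over abelian groups expresses it. Quotients are as misleading as extensions. Every finite group is a quotient of a subgroup of the free group $F_2$, but adding $F_2$ to the flip-flop yields no new regular language.

**Summary of the contribution.** We consider operators over arbitrary groups that test equality with finitely many constants, in nonrecursive programs with the flip-flop.

- We characterise the word problems that a class of groups can express, and hence all inclusions between the resulting logics (Theorem 1). For torsion-free groups the answer is simple: $\Gamma$ is expressible iff it embeds in a finite direct product of them.
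- We characterise the regular languages of each logic (Theorem 2). Thompson's groups $\mathsf F,\mathsf T,\mathsf V$ give the star-free, the solvable, and all regular languages, respectively.
- We identify infinite primes and a strict hierarchy that regular languages cannot detect (Theorems 3 and 4).
- We show two limits of the analogy with the finite case. The logic of the Klein bottle group is not generated by primes, and no groups at all can express a counter that saturates at zero (Theorems 5 and 6).
- We determine the word problems definable in Past LTL with counting (Theorem 7).

**Appendix.** The appendix proves all results, in the order in which they are stated, after four preliminary lemmas.

## 2 Preliminaries

### 2.1 Groups and Languages

We write $\mathbb B=\{0,1\}$. Alphabets have the form $\Sigma=\mathbb B^k$, and languages consist of non-empty words. A *word problem* of a finitely generated group $\Gamma$ is a language $\{w\in\Sigma^+ : \alpha(w)=1\}$, where $\alpha:\Sigma^*\to\Gamma$ is a surjective monoid morphism.

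A group *divides* a monoid if it is a homomorphic image of a subsemigroup. Simple groups are non-trivial. We use three standard facts.

- A group dividing a finite monoid divides one of its subgroups.
- A simple group dividing a finite group divides one of its composition factors.
- A regular language is star-free iff its syntactic monoid has only trivial subgroups [Schützenberger, 1965].

A regular language is *solvable* if all subgroups of its syntactic monoid are solvable.

### 2.2 The Transformation Logics

We recall the definitions of [Ronca, 2024].

**Syntax.** An *operator* $\mathcal T=\langle X,T,\phi,\psi\rangle$ has a domain $X$, a set $T$ of maps $X\to X$, and functions $\phi:\mathbb B^m\to T$ and $\psi:X\to\mathbb B^n$. A *program* is a finite set of static, delay, and transformation definitions:
$$p:=\beta,\qquad p:=\mathcal D q,\qquad p_1,\dots,p_n:=\mathcal T(q_1,\dots,q_m\mid x_0).$$
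Here $\beta$ is a propositional formula, possibly constant. No variable is defined twice, and the dependencies among variables, including those through delays, are acyclic. We fix the input variables in advance, whether or not they occur in the program.

**Semantics.** Each letter assigns truth values to the input variables. A static definition is evaluated at the current position. A delay gives the previous value of $q$, and false at the first position. A transformation definition starts from $x_0$. At each position it applies the map that $\phi$ selects from the current values of the $q_j$, and outputs $\psi$ of the result. A *query* $(P,q)$ accepts a word if $q$ is true at its last position.

We write $\mathcal L_1\sqsubseteq\mathcal L_2$ if every language recognised by a query of $\mathcal L_1$ is recognised by one of $\mathcal L_2$, and $\sqsubset$ for strict inclusion. The *flip-flop* $\mathcal F$ stores and outputs a bit, which it can set, reset, or keep.

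We use the following form of the theorem of Krohn and Rhodes [1965], from the appendix of [Ronca, 2024].

**Prime decomposition.** *A definition with a finite operator can be replaced, preserving its outputs, by a program over $\mathcal F$ and the operators of the simple groups that divide the semigroup generated by its transformations.*

## 3 Operators over Arbitrary Groups

**Definition 1.** An *operator over a group $\Delta$* is an operator $\langle\Delta,T,\phi,\psi\rangle$ whose transformations have the form $x\mapsto xg$ with $g\in\Delta$, and whose output function $\psi$ is constant outside a finite set. For a class $\mathbf G$ of groups, the logic $\mathcal L(\mathcal F,\mathbf G)$ has the flip-flop and all operators over members of $\mathbf G$.

This includes Ronca's finite group operators, and sameNum is an operator over $\mathbb Z$. Some restriction on $\psi$ is needed, since otherwise $\mathbb Z$ alone would recognise every language over a one-letter alphabet.

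We write $\mathbf{Fin}$ for the class of finite groups. By prime decomposition, $\mathcal L(\mathcal F,\mathbf{Fin},\mathbf G)$ has the same expressivity as the logic with all finite operators and the operators over $\mathbf G$.

**Definition 2.** Let $\Pi=\Pi(\mathbf G)$ be the class of simple groups that divide a *finite subgroup* of a member of $\mathbf G$. A *$\Pi$-group* is a finite group whose composition factors lie in $\Pi$. A subgroup $N\le\Gamma$ is *$\Pi$-normal* if it is normal and $\Gamma/N$ is a $\Pi$-group.

A finite group is a $\Pi$-group iff all its simple divisors lie in $\Pi$. Hence $\Pi$-groups are closed under subgroups, quotients and extensions.

**Definition 3.** The class $\mathbf G$ *covers* $\Gamma$ if $\Gamma$ has a $\Pi(\mathbf G)$-normal subgroup isomorphic to $H/K$, where
$$H\le\Delta_1\times\dots\times\Delta_r,\qquad \Delta_1,\dots,\Delta_r\in\mathbf G,\qquad r\ge 0,$$
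and $K$ is a finite normal subgroup of $H$. Factors may be repeated.

## 4 Expressivity Results

Our main result says that covering is the only way for groups to express one another.

**Theorem 1 (Classification).** *For a class $\mathbf G$ of groups and a finitely generated group $\Gamma$, the following are equivalent.*

1. *Some word problem of $\Gamma$ is recognised in $\mathcal L(\mathcal F,\mathbf G)$.*
2. *$\mathcal L(\mathcal F,\Gamma)\sqsubseteq\mathcal L(\mathcal F,\mathbf G)$.*
3. *$\mathbf G$ covers $\Gamma$.*

*Moreover, for any class $\mathbf H$ of groups, $\mathcal L(\mathcal F,\mathbf H)\sqsubseteq\mathcal L(\mathcal F,\mathbf G)$ iff $\mathbf G$ covers every finitely generated subgroup of every member of $\mathbf H$.*

In particular, the choice of word problem is immaterial. The programs we build from a covering have the shape seen in Example 1: a finite part drives operators that work in parallel. So, for word problems, nothing is gained by letting one unbounded operator control another.

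For the converse, we add a point at infinity to every infinite group and find a limit configuration that is fixed by many words. Near that configuration a nested program acts as a homomorphism into a direct product. A separate compactness argument shows that only a finite kernel separates this homomorphism from an embedding.

**Corollary 1.** *Let $\Gamma$ be finitely generated. Its word problem is recognised*

1. *in $\mathcal L(\mathcal F,\mathbf G)$, for $\mathbf G$ a class of torsion-free groups, iff $\Gamma$ embeds in a finite direct product of members of $\mathbf G$;*
2. *in $\mathcal L(\mathcal F,\mathbf{Fin},\mathbf G)$, for any $\mathbf G$, iff some finite-index subgroup of $\Gamma$ is isomorphic to $H/K$, with $K$ finite and $H$ a subgroup of a finite direct product of members of $\mathbf G$;*
3. *in $\mathcal L(\mathcal F,\mathbb Z)$ iff $\Gamma$ is free abelian, and in $\mathcal L(\mathcal F,\mathbf{Fin},\mathbb Z)$ iff $\Gamma$ is virtually abelian.*

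The second item settles Example 2, since the Heisenberg group has no abelian subgroup of finite index.

### 4.1 Regular Languages

An infinite group contributes to the regular languages only through its finite subgroups.

**Theorem 2.** *A regular language is recognised in $\mathcal L(\mathcal F,\mathbf G)$ iff every simple group dividing its syntactic monoid belongs to $\Pi(\mathbf G)$.*

Thus torsion-free groups give only the star-free languages. The three landmarks of Ronca's hierarchy are each reached by one finitely generated group.

**Corollary 2.** *For Thompson's groups $\mathsf F\le\mathsf T\le\mathsf V$, the regular languages recognised in $\mathcal L(\mathcal F,\mathsf F)$, $\mathcal L(\mathcal F,\mathsf T)$ and $\mathcal L(\mathcal F,\mathsf V)$ are the star-free, the solvable, and all regular languages, respectively.*

### 4.2 Infinite Primes

**Definition 4.** A non-trivial finitely generated group is *prime* if, whenever its word problem is recognised in $\mathcal L(\mathcal F,\mathbf G)$, it is recognised in $\mathcal L(\mathcal F,\Delta)$ for a single $\Delta\in\mathbf G$.

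Finite simple groups are prime by Theorem 2. Infinite primes can be far from simple. Let $U_n$ be the group of upper unitriangular integer matrices of size $n$. So $U_1$ is trivial, $U_2=\mathbb Z$, and $U_3$ is the Heisenberg group.

**Theorem 3.** *Let $\Gamma$ be an infinite finitely generated group such that*

- *any two non-trivial normal subgroups, possibly equal, have infinite intersection, and*
- *every finite-index subgroup contains a copy of $\Gamma$.*

*Then the word problem of $\Gamma$ is recognised in $\mathcal L(\mathcal F,\mathbf{Fin},\mathbf G)$ iff $\Gamma\cong H/K$ with $K$ finite and $H$ a subgroup of a single member of $\mathbf G$. In particular, $\Gamma$ is prime. This applies to $F_2$, to $U_n$ for $n\ge2$, and to all infinite finitely generated simple groups.*

Ronca's universality theorem reduces every finite solvable group to cyclic groups. For infinite groups, even the nilpotency class cannot be reduced.

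**Theorem 4.** *For every $n\ge1$,*
$$\mathcal L(\mathcal F,U_n)\sqsubset\mathcal L(\mathcal F,U_{n+1})
\quad\text{and}\quad
\mathcal L(\mathcal F,\mathbf{Fin},U_n)\sqsubset\mathcal L(\mathcal F,\mathbf{Fin},U_{n+1}).$$
*Within each of the two hierarchies, all levels recognise the same regular languages.*

### 4.3 Limits of Decomposition

The logic of a finite group has the expressivity of the logic of its composition factors. There is no such reduction to primes in general.

**Theorem 5.** *Let $\Gamma=\langle a,b\mid bab^{-1}=a^{-1}\rangle$ be the Klein bottle group. There is no class $\mathbf P$ of prime groups such that $\mathcal L(\mathcal F,\mathbf P)$ and $\mathcal L(\mathcal F,\Gamma)$ have the same expressivity.*

Nor do groups and the flip-flop account for all infinite operators. The *saturating counter* starts at $0$, maps $x$ to $x+1$ on the letter $\mathtt u$, and maps $x$ to $\max(x-1,0)$ on the letter $\mathtt d$.

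**Theorem 6.** *The language of non-empty words that leave the saturating counter at $0$ is not recognised in $\mathcal L(\mathcal F,\mathbf G)$, for any class $\mathbf G$ of groups.*

## 5 Relationship with Past LTL with Counting

*Past LTL with counting* extends Past LTL by formulas $\sum_i a_i\,\#\varphi_i\ge c$, which may be nested freely. The coefficients are integers, and $\#\varphi$ counts the positions satisfying $\varphi$ up to and including the current one. This logic contains C-RASP, which is used to analyse transformers [Yang and Chiang, 2024]. Extensions of Past LTL by counting are also used for state space models [Alsmann et al., 2026].

**Theorem 7.** *Every formula of Past LTL with counting translates into a query of $\mathcal L(\mathcal F,\mathbb Z)$. The word problem of a finitely generated group is definable in this logic iff the group is free abelian. After adding arbitrary finite operators, the group must still be virtually abelian.*

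## 6 Related Work

For finite groups, Theorems 1 and 2 amount to the decomposition and irreducibility theorems of Krohn and Rhodes [1965], which Ronca [2024] transferred to his logics. Temporal operators from finite groups were studied earlier by Baziramwabo et al. [1999].

The closest result for infinite groups is due to Kambites [2006], who completed work of Elston and Ostheimer [2004]. A deterministic finite automaton with a blind register over $\Delta$ accepts the word problem of $\Gamma$ iff a finite-index subgroup of $\Gamma$ embeds in $\Delta$. Such an automaton consults its register only at the end of the input. Theorem 1 allows any number of registers, tested at every step, whose outcomes drive further registers and finite memory. It also specifies which finite quotients are permitted.

Virtually abelian groups were already known to characterise nondeterministic blind counter automata [Elder et al., 2008] and intersections of one-counter languages [Holt et al., 2008]. In neither model does a test on one counter control another. The constructions in our Lemma 4 are standard. They appear for multipass automata in [Ceccherini-Silberstein et al., 2015], and the extension step is the embedding of Krasner and Kaloujnine [1951].

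Infinite groups with restricted outputs are also the subject of the typed monoids of Krebs et al. [2007]. In that framework, Yang et al. [2026] characterise the regular languages of C-RASP, a logic over $\mathbb Z$ without the flip-flop. Their characterisation is finer than what Theorem 2 gives for C-RASP. Their proof removes an unbounded counter from a minimal cascade, an idea that also underlies our Lemma 1. Our results concern arbitrary groups and include non-regular languages.

## 7 Conclusions

For nonrecursive programs with the flip-flop and finitely many equality tests per operator, comparing logics over groups is a question about subgroups of direct products. Wreath products, which organise the finite theory, survive only through finite quotients. Our proofs use acyclicity in an essential way, and we leave open the corresponding classification for programs with feedback or with future operators.

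# Appendix

## A Preliminary Results

Throughout this part, we fix $\mathbf G$ and write $\Pi=\Pi(\mathbf G)$.

### A.1 Configurations

Fix a query $(P,q)$ of $\mathcal L(\mathcal F,\mathbf G)$. Its *cells* are its delay and transformation definitions. Number them $1,\dots,k$ so that each depends only on the input and on earlier cells, possibly through static definitions.

A delay or flip-flop is a *bit*. A delay stores the last value of its body variable. Every other cell is a *register* over a member of $\mathbf G$.

If a register is over an infinite group $\Delta$, extend its domain to $\Delta\cup\{\infty\}$. Put $\infty\cdot g=\infty$, and let $\psi(\infty)$ be the value that $\psi$ takes outside a finite set. Give this domain the topology in which elements of $\Delta$ are isolated and the neighbourhoods of $\infty$ are cofinite. Finite domains are discrete.

A *configuration* assigns a value to each cell. The configurations form a compact Hausdorff space under the product topology. A configuration is *proper* if no coordinate is $\infty$. Proper configurations are isolated points.

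The program can be run from any configuration $x$. We write $x\cdot w$ for the configuration reached on $w$, and $L_x$ for the language accepted from $x$. Note that
$$L_{x\cdot u}=\{w\in\Sigma^+ : uw\in L_x\}.\tag{1}$$
We need two properties of this action.

**Triangularity.** By acyclicity, the transformation that a word $w$ applies to cell $i$ depends only on $w$ and $x_1,\dots,x_{i-1}$. For a bit it is the identity or a constant map. For a register it is right multiplication by the product $g_i(x,w)$ of the elements selected along $w$. We have
$$g_i(x,uv)=g_i(x,u)\,g_i(x\cdot u,v).\tag{2}$$

**Continuity.** Fix $x$ and $w$. For a register over an infinite group, only finitely many elements can be carried in at most $|w|$ steps to an element whose output differs from $\psi(\infty)$. Replace any $\infty$-coordinates of $x$ by elements outside these finite sets. By induction on positions and along dependencies, no variable changes its truth value at any position of $w$.

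It follows that $g_i(\cdot,w)$ is locally constant and that $x\mapsto x\cdot w$ is continuous. Also, $\{x: w\in L_x\}$ is both open and closed. Hence $\{x:L_x=L\}$ is closed for every language $L$.

### A.2 Bounded Merging

**Lemma 1.** *Let $L$ be recognised in $\mathcal L(\mathcal F,\mathbf G)$. There are a query of this logic, a proper configuration $z$ with $L_z=L$, and a number $B$ such that, for every word $v$, at most $B$ proper configurations $x$ satisfy $L_{x\cdot v}=L$.*

*Proof.* Among all queries that accept $L$ from some proper configuration $z$, choose one with the fewest registers. Let $S=\{x:L_x=L\}$.

Suppose some $x\in S$ is not proper. The registers holding $\infty$ output constants forever, so we can replace them by static definitions. The resulting query has fewer registers and accepts $L$ from a proper configuration, a contradiction. So $S$ is a closed set of isolated points in a compact space, and is therefore finite.

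Fix $v$. A proper configuration $x$ is determined by its bits together with $x\cdot v$. Indeed, once $x_1,\dots,x_{i-1}$ are known, so is $g_i(x,v)$, and a register coordinate is recovered as
$$x_i=(x\cdot v)_i\;g_i(x,v)^{-1}.$$
If there are $b$ bits, we may thus take $B=2^b|S|$. ∎

### A.3 Fixed Points

We first record a variant of Goursat's lemma.

**Lemma 2.** *Let $\alpha:M\to N$ and $g:M\to\Delta$ be morphisms from a monoid to groups. Suppose that $\alpha$ is surjective and that $K=g(\alpha^{-1}(1))$ is finite. Then $H=g(M)$ is a group, $K$ is normal in $H$, the set $N'=\alpha(g^{-1}(1))$ is a normal subgroup of $N$, and $N/N'\cong H/K$.*

*Proof.* Let $D\subseteq N\times\Delta$ be the image of $(\alpha,g)$. The set $K$ is a finite submonoid of a group, hence a subgroup, and $1\times K\subseteq D$.

Given $(\gamma,h)\in D$, choose $(\gamma^{-1},h')\in D$. Then $hh'\in K$, so $D$ contains
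$$(\gamma^{-1},h')\,(1,(hh')^{-1})=(\gamma^{-1},h^{-1}).$$
Thus $D$ is a group. Its projections onto $N$ and $H$ have kernels $1\times K$ and $N'\times1$. So $N'$ and $K$ are normal, and both $N/N'$ and $H/K$ are isomorphic to $D/(N'\times K)$. ∎

**Lemma 3.** *Let $z$ be a configuration of a query of $\mathcal L(\mathcal F,\mathbf G)$. Let $M_0$ be a submonoid of $\Sigma^*$, and let $\alpha:M_0\to\Gamma$ be a surjective morphism onto a group. There are a configuration $y$ in the closure of $z\cdot M_0$ and a submonoid $M\subseteq M_0$ such that $y\cdot w=y$ for all $w\in M$, and $\alpha(M)$ is $\Pi$-normal in $\Gamma$.*

*Proof.* We construct decreasing sequences of non-empty closed sets $Y_i$ and submonoids $M_i$, for $0\le i\le k$, such that:

- $Y_i\cdot M_i\subseteq Y_i$;
- all points of $Y_i$ agree on the first $i$ coordinates;
- $N_i=\alpha(M_i)$ is $\Pi$-normal in $\Gamma$.

Let $Y_0$ be the closure of $z\cdot M_0$. It is invariant under $M_0$ by continuity.

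Suppose $Y_{i-1}$ and $M_{i-1}$ have been constructed. By triangularity, each $w\in M_{i-1}$ applies the same transformation $\tau_w$ to cell $i$ at all points of $Y_{i-1}$. By invariance, $\tau_{uv}=\tau_v\circ\tau_u$. Let $Z$ be the set of values of cell $i$ on $Y_{i-1}$. It is compact and invariant under every $\tau_w$.

We find $c\in Z$ and a submonoid $M'\subseteq M_{i-1}$ such that $\tau_w(c)=c$ for $w\in M'$, and $\alpha(M')$ is $\Pi$-normal in $N_{i-1}$. There are four cases.

*Cell $i$ is a bit, and every $\tau_w$ is the identity.* Take any $c\in Z$ and $M'=M_{i-1}$.

*Cell $i$ is a bit, and some $\tau_u$ is constant.* Let $c$ be its value, which lies in $Z$. Put $M'=\{w\in M_{i-1}:\tau_w(c)=c\}$. This submonoid contains $M_{i-1}u$. Hence $\alpha(M')\supseteq N_{i-1}\alpha(u)=N_{i-1}$.

*Cell $i$ is a register, and $\infty\in Z$.* Take $c=\infty$ and $M'=M_{i-1}$.

*Cell $i$ is a register over $\Delta$, and $\infty\notin Z$.* Then $Z$ is compact and discrete, hence finite. Choose any $c\in Z$. By (2), we have $\tau_w(x)=xg(w)$ for a morphism $g:M_{i-1}\to\Delta$. Since $c\,g(M_{i-1})\subseteq Z$, the image of $g$ is finite. It is therefore a finite subgroup of $\Delta$, and so a $\Pi$-group. Put $M'=g^{-1}(1)$. By Lemma 2, $\alpha(M')$ is normal in $N_{i-1}$, and the quotient is a quotient of that $\Pi$-group.

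In every case $\alpha(M')$ has finite index in $\Gamma$. Let $C$ be the intersection of its finitely many conjugates in $\Gamma$. Each conjugate is $\Pi$-normal in $N_{i-1}$. So $N_{i-1}/C$ embeds in a finite product of $\Pi$-groups, and $\Gamma/C$ is a $\Pi$-group. Set
$$M_i=M'\cap\alpha^{-1}(C),\qquad Y_i=\{x\in Y_{i-1}:x_i=c\}.$$
Then $\alpha(M_i)=C$, and the three conditions hold.

Finally, $Y_k$ consists of a single configuration $y$. Take $M=M_k$. ∎

### A.4 Simulating Groups

Call a group $\Gamma$ *simulable* if the following holds for every $\phi:\mathbb B^m\to\Gamma$ and every $c\in\Gamma$. Some program of $\mathcal L(\mathcal F,\mathbf G)$ has a variable that is true at position $t$ iff
$$g_1\cdots g_t=c,$$
where $g_s$ is the image under $\phi$ of the letter at position $s$.

Each output of an operator over $\Gamma$ is a Boolean combination of finitely many such tests. So any definition over a simulable group can be replaced by a program of $\mathcal L(\mathcal F,\mathbf G)$.

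**Lemma 4.** *Every $\Pi$-group is simulable, and so is every group covered by $\mathbf G$.*

*Proof.* The trivial group and the members of $\mathbf G$ are simulable. Simulability passes to subgroups. It passes to finite direct products, by testing each coordinate. It passes to quotients by finite normal subgroups, by lifting $\phi$ and testing against each of the finitely many lifts of $c$.

Now let $N$ be normal in $\Gamma$, with $Q=\Gamma/N$ finite, and suppose that $N$ and $Q$ are simulable. Write $\bar g$ for the image of $g$ in $Q$. Choose representatives $\sigma:Q\to\Gamma$ with $\sigma(1)=1$.

A program can compute $q_t=\bar g_1\cdots\bar g_t$ by testing all elements of $Q$. Static definitions then give $q_{t-1}=q_t\bar g_t^{-1}$, and select
$$n_t=\sigma(q_{t-1})\,g_t\,\sigma(q_t)^{-1}$$
from a finite subset of $N$. The product telescopes:
$$n_1\cdots n_t=g_1\cdots g_t\,\sigma(q_t)^{-1}.$$
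So $g_1\cdots g_t=c$ iff $q_t=\bar c$ and $n_1\cdots n_t=c\,\sigma(\bar c)^{-1}$. Hence $\Gamma$ is simulable.

These closure properties give first the members of $\Pi$, then all $\Pi$-groups, and then all groups covered by $\mathbf G$. ∎

## B Proofs

### B.1 Proof of Theorem 1

Lemma 4 gives $3\Rightarrow2$. A single operator over $\Gamma$ recognises any of its word problems, which gives $2\Rightarrow1$.

For $1\Rightarrow3$, let $\alpha:\Sigma^*\to\Gamma$ define a word problem recognised in $\mathcal L(\mathcal F,\mathbf G)$. Take a query, a configuration $z$ and a bound $B$ from Lemma 1. For $\gamma\in\Gamma$, put
$$W_\gamma=\{w\in\Sigma^+:\gamma\,\alpha(w)=1\}.$$
These languages are non-empty and pairwise disjoint. By (1), $L_{z\cdot u}=W_{\alpha(u)}$ for every $u$.

For each $\gamma$, at most $B$ proper configurations accept $W_\gamma$. To see this, choose $v$ with $\alpha(v)=\gamma^{-1}$. Each such configuration $x$ satisfies $L_{x\cdot v}=W_1$, so Lemma 1 applies.

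Apply Lemma 3 with $M_0=\Sigma^*$. We obtain a configuration $y$ and a submonoid $M$ fixing it, with $N=\alpha(M)$ being $\Pi$-normal in $\Gamma$. Let the registers be over $\Delta_1,\dots,\Delta_r$. Define
$$g:M\to\Delta_1\times\dots\times\Delta_r$$
by letting $g(w)$ collect the elements $g_i(y,w)$ of all registers. Since $M$ fixes $y$, equation (2) shows that $g$ is a morphism.

**Claim.** *For every finite $E\subseteq M$ there is a word $u$ such that, for all $w,w'\in E$,*
$$z\cdot uw=z\cdot uw'\iff g(w)=g(w').$$

By continuity, $y$ has a neighbourhood in which every $x$ satisfies the following for all $w\in E$:

- $g_i(x,w)=g_i(y,w)$ for every register $i$;
- $x\cdot w$ has the same bits as $y\cdot w=y$.

This neighbourhood contains some $x=z\cdot u$, which is proper. The configurations $x\cdot w$, for $w\in E$, all have the same bits. Their register values are those of $x$ multiplied on the right by $g(w)$. Cancellation proves the claim.

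We apply the claim twice. First, suppose $w\in M$ and $g(w)=1$. With $E=\{\varepsilon,w\}$ we get $z\cdot uw=z\cdot u$. Thus $W_{\alpha(u)\alpha(w)}=W_{\alpha(u)}$, and $\alpha(w)=1$.

Second, let $E$ be any finite subset of $M\cap\alpha^{-1}(1)$. All configurations $z\cdot uw$ with $w\in E$ are proper and accept $W_{\alpha(u)}$. There are at most $B$ of them, so $|g(E)|\le B$. The bound does not depend on $E$. Therefore $K=g(M\cap\alpha^{-1}(1))$ is finite.

Lemma 2 now applies, and $N'=1$ by the first application. It gives $N\cong H/K$, where $H=g(M)$ is a subgroup of $\Delta_1\times\dots\times\Delta_r$. So $\mathbf G$ covers $\Gamma$.

It remains to prove the last assertion. Word problems of finitely generated subgroups of members of $\mathbf H$ are recognised in $\mathcal L(\mathcal F,\mathbf H)$. So $1\Rightarrow3$ gives necessity. Conversely, each test in the definition of simulability involves only the subgroup generated by $c$ and the finite image of $\phi$. If $\mathbf G$ covers all finitely generated subgroups of members of $\mathbf H$, then these members are simulable by Lemma 4. ∎

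### B.2 Proof of Corollary 1

For item 1, $\Pi$ is empty, so the only $\Pi$-normal subgroup of $\Gamma$ is $\Gamma$ itself. A product of torsion-free groups has no non-trivial finite subgroup, so $K=1$.

For item 2, every normal subgroup of finite index is $\Pi(\mathbf{Fin}\cup\mathbf G)$-normal. In a covering, we may remove the finite direct factors by passing to a finite-index subgroup of $H$. Conversely, a finite-index subgroup of the form $H/K$ contains a finite-index normal subgroup of $\Gamma$, which has the form $H'/K$ with $H'\le H$.

Item 3 follows from items 1 and 2 and the structure of finitely generated abelian groups. ∎

### B.3 Proof of Theorem 2

For sufficiency, regard the minimal automaton as a finite operator. Apply prime decomposition and then Lemma 4.

For necessity, let a query accept $L$ from its initial configuration $z$. Let $\eta:\Sigma^*\to S$ be the syntactic morphism of $L$, and let $G$ be a non-trivial subgroup of $S$ with identity $e$. It suffices to show that $G$ is a $\Pi$-group.

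Choose a non-empty word $w_e$ with $\eta(w_e)=e$. A suitable power of a word representing another element of $G$ will do. Put $M_0=\{\varepsilon\}\cup\eta^{-1}(G)$. Define a surjective morphism $\alpha:M_0\to G$ by $\alpha(\varepsilon)=e$, and by $\alpha(w)=\eta(w)$ otherwise.

Fix $s\in\Sigma^*$. For $\gamma\in G$, put
$$R_s(\gamma)=\{t\in\Sigma^+:\eta(s)\,\gamma\,\eta(t)\in\eta(L)\}.$$
For every $w\in M_0$,
$$R_s(\gamma\,\alpha(w))=\{t\in\Sigma^+:wt\in R_s(\gamma)\}.\tag{3}$$

The configuration $z\cdot sw_e$ accepts $R_s(e)$. By (1) and (3), every configuration in its $M_0$-orbit accepts one of the finitely many languages $R_s(\gamma)$. This is a closed condition, so it also holds on the closure of the orbit.

Apply Lemma 3 to $z\cdot sw_e$. We obtain a configuration $y$ with $L_y=R_s(\delta)$ for some $\delta\in G$, and a submonoid fixing $y$ whose image $N_s$ is $\Pi$-normal in $G$. By (1) and (3),
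$$R_s(\delta\nu)=R_s(\delta)\qquad\text{for all }\nu\in N_s.$$
Equation (3) allows us to multiply both arguments on the right by $\delta^{-1}$. Since $N_s$ is normal, this gives $R_s(\nu)=R_s(e)$ for all $\nu\in N_s$.

Let $s$ range over a finite set of words representing all elements of $S$. If $\nu$ lies in every $N_s$, then no context $(s,t)$ with $t$ non-empty distinguishes $\nu$ from $e$. An empty $t$ can be replaced by $w_e$, since $\nu e=\nu$. By the definition of the syntactic monoid, $\nu=e$. Thus $G$ embeds in the finite product $\prod_s G/N_s$ and is a $\Pi$-group. ∎

### B.4 Proof of Corollary 2

We use the usual actions of the three groups [Cannon et al., 1996]. The group $\mathsf F$ consists of increasing homeomorphisms of an interval, so it is torsion-free. The group $\mathsf T$ acts faithfully on the circle and preserves orientation, so its finite subgroups are cyclic.

Take a partition into $n$ standard dyadic intervals. Permuting them cyclically gives $C_n\le\mathsf T$, and permuting them arbitrarily gives $S_n\le\mathsf V$. Hence $\Pi(\mathsf F)$ is empty, $\Pi(\mathsf T)$ consists of the cyclic groups of prime order, and $\Pi(\mathsf V)$ consists of all finite simple groups. Apply Theorem 2. ∎

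### B.5 Proof of Theorem 3

If $\Gamma\cong H/K$ with $K$ finite and $H\le\Delta$, then $\Delta$ covers $\Gamma$, and the word problem is recognised in $\mathcal L(\mathcal F,\Delta)$.

Conversely, suppose it is recognised in $\mathcal L(\mathcal F,\mathbf{Fin},\mathbf G)$. By Corollary 1, a finite-index subgroup of $\Gamma$ is a quotient by a finite group of a subgroup of $\Delta_1\times\dots\times\Delta_r$, with all $\Delta_i\in\mathbf G$. That finite-index subgroup contains a copy of $\Gamma$. Passing to the preimage of the copy, we get
$$\Gamma\cong H/K,\qquad H\le\Delta_1\times\dots\times\Delta_r,\qquad K\text{ finite}.$$
Here $r\ge1$, since $\Gamma$ is infinite.

Let $J_i$ be the kernel of the $i$-th projection on $H$. We have $\bigcap_iJ_i=1$ and $[J_iK:J_i]\le|K|$. Hence $\bigcap_iJ_iK$ has at most $|K|^r$ elements. The normal subgroups $J_iK/K$ of $\Gamma$ therefore have finite intersection, and by the first hypothesis one of them is trivial. For that $i$ we have $J_i\le K$. So $\Gamma\cong(H/J_i)/(K/J_i)$, and $H/J_i$ embeds in $\Delta_i$.

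We check the examples.

- An infinite simple group has no proper subgroup of finite index, so both hypotheses hold.
- In $F_2=\langle a,b\rangle$, two non-trivial normal subgroups with trivial intersection would commute and yield a copy of $\mathbb Z^2$, which is impossible. A non-trivial intersection is infinite, because $F_2$ is torsion-free. Every finite-index subgroup contains $\langle a^m,b^m\rangle\cong F_2$ for some $m\ge1$.
- The group $U_n$ is nilpotent with infinite cyclic centre, and every non-trivial normal subgroup meets the centre non-trivially. This gives the first hypothesis. For the second, $U_n$ is generated by the elementary matrices $e_{i,i+1}$. Conjugation by $\operatorname{diag}(m^{n-1},\dots,m,1)$ is an injective endomorphism sending $e_{i,i+1}$ to $e_{i,i+1}^m$. For suitable $m\ge1$, its image lies in any given finite-index subgroup. ∎

### B.6 Proof of Theorem 4

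The inclusions follow from $U_n\le U_{n+1}$. The group $U_n$ is nilpotent of class $n-1$, and the bound on the class passes to products, subgroups and quotients.

Every finite-index subgroup of $U_{n+1}$ contains $e_{1,2}^m,\dots,e_{n,n+1}^m$ for some $m\ge1$. The iterated commutator of these $n$ elements is $e_{1,n+1}^{\pm m^n}\ne1$. So no such subgroup has class at most $n-1$. By Corollary 1, the word problem of $U_{n+1}$ is not recognised in $\mathcal L(\mathcal F,\mathbf{Fin},U_n)$. This makes both inclusions strict.

Each $U_n$ is torsion-free. By Theorem 2, the regular languages at every level are the star-free ones in the first hierarchy, and all regular languages in the second. ∎

### B.7 Proof of Theorem 5

The group $\Gamma$ is torsion-free and non-abelian, and its subgroup $\langle a,b^2\rangle\cong\mathbb Z^2$ has index two. So $\{\mathbb Z,C_2\}$ covers $\Gamma$.

Suppose $\mathbf P$ exists, and let $\Lambda\in\mathbf P$. The word problem of $\Lambda$ is recognised in $\mathcal L(\mathcal F,\Gamma)$. By Corollary 1, $\Lambda$ embeds in a finite power of $\Gamma$. Being non-trivial and torsion-free, it is infinite.

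By Theorem 1, its word problem is also recognised in $\mathcal L(\mathcal F,\mathbb Z,C_2)$. Since $\Lambda$ is prime and $C_2$ covers only finite groups, it is recognised in $\mathcal L(\mathcal F,\mathbb Z)$. Thus every member of $\mathbf P$ is free abelian. But the word problem of $\Gamma$ is recognised in $\mathcal L(\mathcal F,\mathbf P)$, so Corollary 1 makes $\Gamma$ abelian, a contradiction. ∎

### B.8 Proof of Theorem 6

Suppose the language $L$ is recognised, and take $z$ and $B$ from Lemma 1. For $1\le j\le B+1$, let $x^{(j)}=z\cdot\mathtt u^j$. The shortest word accepted from $x^{(j)}$ has length $j$, so these proper configurations are distinct. The word $v=\mathtt d^{B+1}$ brings the counter to zero from each of the values $1,\dots,B+1$. Hence $L_{x^{(j)}\cdot v}=L$ for all $j$, contradicting Lemma 1. ∎

### B.9 Proof of Theorem 7

We translate by induction on the formula. As in [Ronca, 2024], "before" becomes a delay and "since" becomes a flip-flop.

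For $\sum_ia_i\#\varphi_i\ge c$, a register over $\mathbb Z$ starts at $-c$ and maintains $x=\sum_ia_i\#\varphi_i-c$. It changes by at most $C=1+\sum_i|a_i|$ per step. Add a flip-flop that is initially true iff $-c\ge0$. Set it when $x\in[0,C-1]$, and reset it when $x\in[-C,-1]$. Both tests concern finite sets, so Definition 1 allows them. Whenever the truth value of $x\ge0$ changes, $x$ lands in the corresponding interval. Hence the flip-flop stores exactly this truth value.

Corollary 1 now gives both restrictions on the group. Conversely, a word problem of $\mathbb Z^r$ is a conjunction of $r$ linear equations in the letter counts, and each equation is a conjunction of two comparisons. ∎
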